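# Nearly Tight Approximation Bounds for No-Bottleneck Unsplittable Flow on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted *unsplittable flow problem* (UFP) in simple undirected graphs with arbitrary edge capacities, under the usual assumption that no demand exceeds the smallest capacity. Chakrabarti, Chekuri, Gupta and Kumar obtained an $O(\Delta\alpha^{-1}\log^2 n)$ approximation for graphs with $n$ vertices, maximum degree $\Delta$ and expansion $\alpha$. We prove the following.

- There is a randomized $O(\Delta\alpha^{-1}\sqrt{\log n})$ approximation. On general bounded-degree expanders this also improves the $O(\log n)$ ratio known for edge-disjoint paths.
- If every demand is at most a $1/B$ fraction of the smallest capacity, for an integer $B$, the ratio is $O((\Delta\alpha^{-1})^{1/B}(\log n)^{1/(B+1)})$.
- For every fixed $B$, the exponent $1/(B+1)$ is optimal on bounded-degree expanders unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $B=1$, the worst-case integrality gap of the flow relaxation on these graphs is $\Theta(\sqrt{\log n})$.

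The algorithm uses the dual of a minimum-cost flow to divide the graph in two. One part is handled by randomized rounding and the other by greedy routing.

## 1 Introduction

An instance of the *unsplittable flow problem* (UFP) consists of a graph $G=(V,E)$ with edge capacities $c_e$ and a list of requests. Request $i$ has terminals $s_i,t_i$, a demand $\rho_i>0$ and a profit $w_i\ge0$. We must choose a set of requests of maximum total profit, and one path for each, so that the demand crossing each edge is within its capacity. The case of unit capacities, demands and profits is the *edge-disjoint paths* problem (EDP).

Input graphs are simple, undirected and connected, with $n$ vertices and $m$ edges. We always make the *no-bottleneck assumption* $\rho_{\max}\le c_{\min}$. More generally, $B$ denotes a positive integer with $\rho_{\max}\le c_{\min}/B$.

On general graphs there is an $O(\sqrt n)$ approximation [10], and even EDP is hard to approximate within $2^{\Omega(\sqrt{\log n})}$ unless NP has quasi-polynomial algorithms [11]. Much more is possible on well-connected graphs. Chakrabarti, Chekuri, Gupta and Kumar [9] obtained the ratio $O(F_G\log n)=O(\Delta\alpha^{-1}\log^2n)$ for arbitrary capacities. Here $\Delta$ is the maximum degree, $\alpha$ the edge expansion and $F_G$ the flow number, all measured without regard to capacities. We improve this theorem and determine the correct power of $\log n$.

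### 1.1 Our Results

Let $\phi\ge\alpha/\Delta$ be the conductance of the uncapacitated graph. Our algorithms are randomized and run in polynomial time. They always return a feasible routing, and we compare its expected profit with the optimum of the flow relaxation.

- UFP has an $O(\min\{F_G,\ \phi^{-1}\sqrt{\log n}\})$ approximation. In particular, it has an $O(\Delta\alpha^{-1}\sqrt{\log n})$ approximation (Theorem 3.1 and Corollary 3.2).
- If $\rho_{\max}\le c_{\min}/B$, the ratio is $O(\min\{F_G^{1/B},\ \phi^{-1/B}(\log n)^{1/(B+1)}\})$. The hidden constant does not depend on $B$ (Theorem 3.1).
- The relaxation has integrality gap $\Omega(\sqrt{\log n})$ for EDP on graphs of maximum degree 4 and constant expansion (Theorem 5.1).
- For fixed $B$ and $\epsilon>0$, there is no $(\log n)^{1/(B+1)-\epsilon}$ approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds on graphs of maximum degree $B+3$ and constant expansion, with unit demands and all capacities equal to $B$ (Theorem 5.2).

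### 1.2 Techniques

Give each edge a length inversely proportional to its capacity. Flow on paths of length at most $L$ can be rounded with loss $O(L^{1/B})$ by sampling and alteration, as in [9, 20]. The longer paths carry total demand at most $m/L$. The strong-expander algorithm of [9] also separates short paths from long ones, and it treats the latter with Frieze's routing theorem [13]. That theorem needs large degree and very strong expansion, and it limits the number of requests at a vertex. Our main work is to replace it.

As in [7, 13], we first move the terminals to well-spread positions and then join those positions. Strong expansion lets one reserve a separate expanding subgraph for each task. In our setting the tasks must share edges, and a joining path may block many terminals that have yet to move.

We therefore move the terminals by a minimum-cost flow in which a small amount of flow on each edge is free. The median level set of the dual potential is a *core*: it covers most of the graph, has a small boundary, and carries only free flow. Joining paths are chosen greedily inside the core, using exponential prices as in [5, 6]. Each of their edges then blocks little terminal flow. The core resembles the output of expander trimming [19], which is also obtained from a flow problem.

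### 1.3 Relationship to Previous Work

Kleinberg and Rubinfeld [15] showed that multicommodity flows in expanders can be moved onto short paths. Kolman and Scheideler [16] sharpened this through the flow number, and we use their shortening method. Our bounds compare with earlier ones as follows.

- For arbitrary capacities, [9] gives $O(F_G\log n)$ and $O(\Delta\alpha^{-1}\log^2n)$. We save factors of $\log n$ and $\log^{3/2}n$, respectively. The bound of [16] in terms of a capacity-dependent flow number remains incomparable with ours.
- For uniform capacities, including EDP, [9, 16] give $O(F_G)$ and $O(\Delta\alpha^{-1}\log n)$. We match the first bound and improve the second by a factor of $\sqrt{\log n}$.
- The ratio $O(\sqrt{\log n})$ was proved in [9] for uniform capacities on regular strong expanders of large constant degree. We obtain it for all capacities on all graphs of constant conductance.
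- When $\rho_{\max}\le c_{\min}/B$, the powers of $\log n$ obtained in [9] on bounded-degree expanders are $2/B$ in general and $1/B$ for uniform capacities. We obtain $1/(B+1)$ in both cases.

Later work on expanders has concentrated on routing *all* the given pairs, assuming strong expansion [3, 12] or at least polylogarithmic minimum degree [8]. The recent overview in [8] lists no approximation ratio for expanders better than those above.

Andrews et al. [4] proved hardness with exponent arbitrarily close to $1/(B+1)$ for routing with congestion $B$ in general graphs, by quasi-polynomial reductions. Our reduction follows their scheme of canonical paths and high girth, with sparsification in the manner of [21, 22]. We add the fact that the instances can be made bounded-degree expanders. Attaching an expander to a hard instance has been used for other problems by Abboud and Wallheimer [1].

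## 2 Preliminaries

### 2.1 The LP Relaxation and a Normal Form

Let $\mathcal P_i$ be the set of simple $s_i$–$t_i$ paths, with paths of different requests regarded as distinct. A *fractional solution* assigns values $f_P\ge0$ such that
$$x_i:=\sum_{P\in\mathcal P_i}f_P\le1\quad\text{for all }i,\qquad \sum_i\sum_{P\in\mathcal P_i:\,e\in P}\rho_if_P\le c_e\quad\text{for all }e.$$
Its profit is $\sum_iw_ix_i$. An optimal solution of polynomial support can be found in polynomial time. The same holds if the number of edges per path is restricted; see [9, Section 2.1].

A *normalized instance* has integer capacities $u_e\ge B$ and demands $d_i\in(0,1]$. The *load* of an edge is the total demand routed on it. A routing is *admissible* if its paths can be added one at a time so that, just before a path is added, each of its edges $e$ has load strictly below $u_e$.

**Lemma 2.1.** *Suppose that any fractional solution of profit $W$ for a normalized instance on $G$ can be efficiently converted into an admissible routing of expected profit at least $W/r$. Then UFP on $G$ with $\rho_{\max}\le c_{\min}/B$ has an $8r$ approximation relative to the LP.*

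**Proof:** Scale so that $\rho_i\le1$ and $c_e\ge B$, and put $u_e=\lfloor c_e\rfloor$. Call request $i$ large if $\rho_i>B/(B+1)$, and small otherwise. Keep the type with more fractional profit. Put $d_i=1$ for large requests and $d_i=\rho_i(B+1)/B$ for small ones. Since $d_i\le2\rho_i$ and $u_e\ge c_e/2$, the solution $f/4$ is feasible for the normalized instance.

An admissible routing of large requests puts at most $u_e$ paths on $e$. An admissible routing of small requests has normalized load below $u_e+1$, and so true load below $(u_e+1)B/(B+1)\le u_e$. Both are feasible in the original instance. ∎

The *length* of a path in a normalized instance is $\ell(P)=\sum_{e\in P}1/u_e$. This definition is suggested by the following tail bound.

**Lemma 2.2.** *Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb E Y\le z$. If $u\ge B$ is an integer and $2\mathrm ez\le u$, then*
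$$\Pr[Y\ge u]\le\frac1u\left(\frac{2\mathrm ez}{u}\right)^B.$$

**Proof:** The Chernoff bound gives $\Pr[Y\ge u]\le(\mathrm ez/u)^u=2^{-u}(2\mathrm ez/u)^u$. Now use $2^{-u}\le1/u$ and $u\ge B$. ∎

### 2.2 Expansion, Conductance, and Flow Number

For $U\subseteq V$, let $\partial U$ be the set of edges leaving $U$, and let $\mathrm{vol}(U)=\sum_{v\in U}\deg(v)$. The *expansion* and *conductance* are
$$\alpha=\min_{0<|U|\le n/2}\frac{|\partial U|}{|U|},\qquad \phi=\min_{0<\mathrm{vol}(U)\le m}\frac{|\partial U|}{\mathrm{vol}(U)}.$$
We have $\phi\ge\alpha/\Delta$ and $1/m\le\phi\le1$. Write $\pi(v)=\deg(v)/2m$ and $h=\lceil\log_2 2m\rceil=\Theta(\log n)$.

The *flow number* $F_G$ is the least $F$ for which the demands $\deg(v)\deg(v')/2m$, over all pairs $v,v'$, can be routed fractionally with edge loads at most $F$ on paths of at most $F$ edges. It satisfies $F_G=O(\Delta\alpha^{-1}\log n)$ [16].

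**Proposition 2.3 ([16]; see [9, Proposition 3.4]).** *If the total demand entering each vertex, and the total demand leaving it, are each at most its degree, then all demands can be routed fractionally with edge loads at most $2F_G$ on paths of at most $2F_G$ edges.*

We also use region growing [17]. Given nonnegative edge weights $y$ and a number $D>0$, one can delete $O(\log n)\sum_ey_e/D$ edges from an $n$-vertex graph so that any two vertices left in the same component were at $y$-distance at most $D$.

**Lemma 2.4.** *There is an absolute constant $K_0\ge192$ such that the following holds with $D=K_0h/\phi$. Let $X\subseteq E$ have $|X|\le\phi m/64$, and let $y\ge0$ have $\sum_ey_e\le2m$. Then there is a set $K\subseteq V$ with $\pi(K)\ge31/32$ whose vertices are pairwise at $y$-distance at most $D$ in $G-X$.*

**Proof:** Apply region growing to $G-X$. For large $K_0$ it deletes at most $\phi m/64$ further edges. The resulting components of volume at most $m$ have total volume at most $2(\phi m/32)/\phi=m/16$. Exactly one other component remains, and we take it as $K$. ∎

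Our proofs use $\phi$ only as a lower bound on the conductance. The algorithm can thus try all powers of two in $[1/2m,1]$, abandon any trial in which a flow problem is infeasible, and keep the best routing. Real-valued parameters need only be computed to polynomial precision.

## 3 Approximation Bounds Based on Conductance and Flow Number

**Theorem 3.1.** *For every integer $B\ge1$, UFP with $\rho_{\max}\le c_{\min}/B$ has a randomized polynomial-time algorithm whose ratio, relative to the LP optimum, is*
$$O\!\left(\min\left\{F_G^{1/B},\ \phi^{-1/B}(\log n)^{1/(B+1)}\right\}\right).$$
*The hidden constant is absolute.*

Taking $B=1$ gives the following.

**Corollary 3.2.** *Under the no-bottleneck assumption, UFP with arbitrary capacities and profits has a randomized $O(\Delta\alpha^{-1}\sqrt{\log n})$ approximation.*

From here until Section 5, all instances are normalized. Set
$$R=\phi^{-1/B}h^{1/(B+1)},\qquad L=R^B,\qquad\text{so that}\qquad RL=\phi^{-1-1/B}h.\tag{3.1}$$
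The theorem follows from three statements about a given fractional solution of profit $W$.

**Lemma 3.3.** *If all flow paths have length at most $T$, where $T\ge1$, we can efficiently find an admissible routing of expected profit $\Omega(W/T^{1/B})$.*

**Lemma 3.4.** *We can efficiently find a fractional solution of profit $W/3$ whose paths have length $O(F_G)$.*

**Theorem 3.5.** *If all flow paths have length greater than $L$, we can efficiently find an admissible routing of expected profit $\Omega(W/R)$.*

**Proof of Theorem 3.1:** Lemmas 3.4 and 3.3 give expected profit $\Omega(W/F_G^{1/B})$. For the other bound, separate the flow paths of length at most $L$ from the rest, and keep the part with more profit. Lemma 3.3 or Theorem 3.5 gives expected profit $\Omega(W/R)$. Take the better of the two routings and apply Lemma 2.1. ∎

We prove the two lemmas now, and Theorem 3.5 in Section 4.

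### 3.1 Rounding Short Paths

**Proof of Lemma 3.3:** Let $\theta=1/(4\mathrm eT^{1/B})$. Independently for each request, select at most one path, choosing $P$ with probability $\theta f_P$. Scan the selected paths in any order. Accept a path if each of its edges $e$ has current load below $u_e$.

Condition on $P$ being selected. The demand selected on $e$ by the other requests has mean at most $\theta u_e$. By Lemma 2.2, $P$ is rejected with probability at most $\ell(P)(2\mathrm e\theta)^B\le1/2$. The expected profit is at least $\theta W/2$. ∎

### 3.2 Truncating and Rerouting Long Paths

Let $\ell(P)>T$. To *$T$-truncate* $P$ from one end, choose $r$ uniformly in $[0,T)$ and keep the longest initial segment of length at most $r$. This segment stops just before a given edge $e$ with probability at most $1/(u_eT)$.

Suppose we truncate some paths of a fractional solution from both ends, letting each of the two segments of $P\in\mathcal P_i$ carry mass $d_if_P$. For $e\in P$ and an endpoint $v$ of $e$, only one of the two segments can stop at $v$ just before $e$. The fractional load of $e$ is at most $u_e$. Summing over the edges at $v$ therefore gives
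$$\text{expected mass stopping at }v\ \le\ \deg(v)/T.\tag{3.2}$$
These distributions have polynomial support, so we can treat the truncations as explicit fractional flows.

**Proof of Lemma 3.4:** Let $F\ge F_G$. Apply $F$-truncation at both ends of every path of length greater than $2F$. The two segments are edge-disjoint. By (3.2) and Proposition 2.3, their stopping points can be joined fractionally with edge loads at most 2, using paths of at most $2F$ edges.

The resulting walks have length at most $4F$. Together with the unchanged paths, they put load at most $u_e+2\le3u_e$ on $e$. Shorten the walks to simple paths and divide all flow by 3. A suitable $F\le2F_G$ is found by trying $F=1,2,4,\dots$ until the joining LP is feasible. ∎

## 4 Routing the Requests with Long Flow Paths

We now prove Theorem 3.5. Call $d_ix_i$ the *mass* of request $i$. Since $\sum_i\sum_{P\in\mathcal P_i}d_if_P\ell(P)\le m$, the total mass is at most $m/L$. Put
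$$\tau=\frac{192}{\phi L},\qquad \theta=\frac{\varepsilon}{R},\qquad \lambda=\left(1+\frac{192}{\phi}\right)^{1/B},$$
where $\varepsilon>0$ is a sufficiently small absolute constant. With $D$ as in Lemma 2.4, equation (3.1) gives
$$\theta^BL=\varepsilon^B,\qquad \theta\tau h=192\,\varepsilon\phi^{1/B},\qquad \lambda D\theta/L\le193K_0\varepsilon.\tag{4.1}$$

### 4.1 Grouping by Profit Density

Discard requests with $x_i=0$, and number the others in nonincreasing order of $w_i/d_i$. Let $S_i$ be the total mass of requests $1,\dots,i$.

Suppose first that the requests with $S_i\le4$ have fractional profit at least $W/2$. Apply the procedure of Section 3.1 to these requests, with probabilities $f_P/8$. The total selected demand has mean at most $1/2$. By Markov's inequality, a selected request finds less than one unit of other selected demand with probability at least $1/2$, and it is then accepted. This gives expected profit at least $W/32$.

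Assume from now on that those requests have fractional profit below $W/2$. For $j\ge1$ let $I_j=\{i:2^j<S_i\le2^{j+1}\}$. Let $J\ge1$ be the largest index with $I_{J+1}\ne\emptyset$. Then
$$\sum_{j=1}^J2^j<2^{J+1}<m/L,\qquad J\le h.\tag{4.2}$$
Let $\gamma_j$ be the least value of $w_i/d_i$ in $I_j$. Group $I_{j+1}$ has mass at most $2^{j+2}$, and so has fractional profit at most $2^{j+2}\gamma_j$. Hence
$$W/2\le\sum_{j=1}^J2^{j+2}\gamma_j.\tag{4.3}$$

We will route only requests from $I_1,\dots,I_J$. Each request has mass at most 1, so $I_j$ has mass greater than $2^j-1\ge2^{j-1}$ for $j\le J$. Scale down its flow so that its mass is exactly $2^{j-1}$, and continue to write $f,x$ for the scaled values.

Let $z_j(e)$ be the fractional load of $I_j$ on $e$, so that $\sum_jz_j(e)\le u_e$. Let $\sigma_j$ place mass $d_ix_i$ at each of the two terminals of every $i\in I_j$. Thus $\sigma_j(V)=2^j$.

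### 4.2 Spreading the Terminals and Finding a Core

For each $v$ with $\sigma_j(v)>0$, we will construct a distribution $\mathcal Q_{j,v}$ on simple paths starting at $v$. A *random $j$-leg* is obtained by drawing $v$ from $\sigma_j/2^j$ and then drawing a path from $\mathcal Q_{j,v}$.

**Lemma 4.1.** *For each $j\le J$, we can efficiently find these distributions, nonnegative edge vectors $a_j,b_j$, and a set $C_j\subseteq V$ with the following properties.*

1. *The last vertex of a random $j$-leg $Q$ has distribution $\pi$, and $2^j\Pr[e\in Q]\le a_j(e)+b_j(e)$ for every $e$.*
2. *$a_j(e)\le z_j(e)$ for every $e$, and $\sum_ea_j(e)/u_e\le2^jL$.*
3. *$b_j(e)\le2\tau$ for every $e$, and $\sum_eb_j(e)\le2^j\cdot6h/\phi$.*
4. *$\mathrm{vol}(C_j)>m$ and $|\partial C_j|\le2^{j+1}/\tau$. Moreover, $a_j$ vanishes on edges with both ends in $C_j$.*

**Proof:** We solve two minimum-cost flow problems, each with supplies $\sigma_j$ and demands $2^j\pi$. The first determines $C_j$, and the second shortens the paths.

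By complementary slackness, a minimum-cost flow has a vertex potential $p$ with the following property. An arc $(v,v')$ is saturated if $p(v)-p(v')$ exceeds its cost, and is empty if $p(v)-p(v')$ is less than its cost. An *upper set* of $p$ is a set of the form $\{p\ge r\}$ or $\{p>r\}$. Our costs will be nonnegative, so all arcs entering an upper set are empty.

*The first flow.* In each direction of each edge $e$, create a *red* arc of capacity $z_j(e)$ and cost $1/u_e$, and a *blue* arc of capacity $\tau$ and cost 0.

We claim there is a feasible flow of cost at most $2^jL$. Apply $L$-truncation at both ends of every flow path of $I_j$, and send these segments along red arcs. The two segments of a path run in opposite directions, so the red capacities are respected. This costs at most $2^jL$ and moves the supply to a vector $\sigma'$.

By (3.2) and (4.2), both $\sigma'(v)$ and $2^j\pi(v)$ are at most $\deg(v)/L$. The two vectors have the same total, so every $U\subseteq V$ satisfies
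$$\sigma'(U)-2^j\pi(U)\le\frac{\min\{\mathrm{vol}(U),\mathrm{vol}(V\setminus U)\}}{L}\le\tau|\partial U|.$$
By the max-flow min-cut theorem, the blue arcs can carry $\sigma'$ to $2^j\pi$. This proves the claim.

Take a minimum-cost flow and its potential $p$. For an upper set $U$, all entering arcs are empty and all leaving blue arcs are saturated. The net outflow is at most $2^j$, so $|\partial U|\le2^j/\tau$.

Choose a median $p_0$, so that $U^+=\{p>p_0\}$ and $U^-=\{p<p_0\}$ both have volume at most $m$. Both $U^+$ and $V\setminus U^-$ are upper sets. Therefore
$$|\partial U^\pm|\le2^j/\tau,\qquad \mathrm{vol}(U^\pm)\le\frac{2^j}{\tau\phi}=\frac{2^jL}{192}<\frac m{192}.$$
The set $C_j=\{p=p_0\}$ thus has the volume and boundary required in part 4. Red arcs have positive cost, so those inside $C_j$ are empty, and no edge carries red flow in both directions.

*The second flow.* Give each red arc cost 0 and capacity equal to its value in the first flow. Give each blue arc cost 1 and capacity $2\tau$. The first flow is still feasible. Take a minimum-cost flow for these new data, with potential $q$.

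Let $U$ be an upper set of $q$. Its net outflow is the same in both flows. From the first flow, this outflow is at most the red capacity leaving $U$ plus $\tau|\partial U|$. In the second flow nothing enters $U$, and every leaving red arc is saturated. Hence the blue flow leaving $U$ is at most $\tau|\partial U|$. An edge on which $q$ drops by more than 1 carries blue flow $2\tau$. So $q$ drops by at most 1 on at least half of the edges of $\partial U$.

It follows that
$$\mathrm{vol}\{q\ge r-1\}\ge(1+\phi/2)\,\mathrm{vol}\{q\ge r\}\qquad\text{whenever }\mathrm{vol}\{q\ge r\}\le m.$$
By taking complements, the same growth holds from $\{q\le r\}$ to $\{q\le r+1\}$. Let $s=\lceil2h/\phi\rceil$, so that $(1+\phi/2)^s\ge2^h>m$. The sets $\{q\ge\max q-s\}$ and $\{q\le\min q+s\}$ both have volume greater than $m$, so they intersect. Thus $\max q-\min q\le2s\le6h/\phi$.

Decompose the second flow into simple paths from $\sigma_j$ to $2^j\pi$, allowing paths with no edges and discarding cycles. Along each path $q$ never increases, and it drops by at least 1 on each blue arc. Each path therefore has at most $6h/\phi$ blue arcs.

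Let $\mathcal Q_{j,v}$ choose among the paths starting at $v$ in proportion to their flow. Let $a_j(e)$ and $b_j(e)$ be the red and blue flow that the paths put on $e$. Part 1 is immediate. The red flow is bounded by that of the first flow, which gives part 2 and the rest of part 4. Blue arcs now have positive cost, so no edge carries blue flow in both directions. With the bound on blue arcs per path, this gives part 3. ∎

### 4.3 The Routing Procedure

The *core* is $C=\bigcap_{j\le J}C_j$. An edge is *inner* if both its ends lie in $C$, and *outer* otherwise. An inner edge is *closed* once its load is at least $B$. An outer edge $e$ is closed once its load is at least $u_e$. All other edges are *open*.

The *price* of an inner edge is $y_e=\lambda^{\mathrm{load}(e)}$. Outer edges have price 0. The price of a path is the sum of its edge prices.

Process the groups in the order $I_1,\dots,I_J$. For each $i\in I_j$ in turn, perform the following two steps.

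**Selection.** With probability $\theta x_i$, select $i$ and draw legs $Q_i\sim\mathcal Q_{j,s_i}$ and $Q_i'\sim\mathcal Q_{j,t_i}$. All these choices are independent.

**Connection.** Accept a selected request if both of the following hold:

- each leg uses only open edges and has price at most $D$;
- the last vertices of the legs are joined by a path of open inner edges of price at most $D$.

Route an accepted request on a simple $s_i$–$t_i$ path in the union of these three paths, and update the loads.

The second test is a shortest-path computation. Only open edges are used and $B\le u_e$, so the routing is admissible.

**Lemma 4.2.** *For each $j\le J$, the expected demand accepted from $I_j$ is at least $\theta2^{j-2}$.*

**Proof of Theorem 3.5:** By Lemma 4.2 and (4.3), the expected profit is at least $\sum_j\theta2^{j-2}\gamma_j\ge\theta W/32=\Omega(W/R)$. ∎

**Proof of Lemma 4.2:** Fix $j$, and let $\mathcal S$ be the random load vector just after group $I_j$ has been processed. Unless stated otherwise, prices and closed edges refer to $\mathcal S$. We show that a fresh leg is likely to be usable even at this late time.

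*The potential.* Let $\Phi=\sum_{e\text{ inner}}(y_e-1)$. When request $i$ is accepted, its route has current price at most $3D$. The request thus raises the potential by at most $3D(\lambda^{d_i}-1)\le3\lambda Dd_i$, by convexity. The first $j$ groups have total mass below $2^j$. Hence
$$\mathbb E\Phi\le3\lambda D\theta\,2^j.\tag{4.4}$$
A closed inner edge contributes at least $192/\phi$ to $\Phi$, so there are at most $\phi\Phi/192$ such edges.

Let $X$ consist of the closed inner edges together with $\bigcup_{r\le J}\partial C_r$. If $\Phi\le m$, then Lemma 4.1(4) and (4.2) give
$$|X|\le\frac{\phi m}{192}+\frac{2m}{L\tau}=\frac{\phi m}{64},\qquad \sum_ey_e\le2m.$$
In this case fix a set $K$ as in Lemma 2.4. It meets every $C_r$, since both sets have volume greater than $m$. As $\partial C_r\subseteq X$ for every $r$, the component of $G-X$ containing $K$ lies in $C$. So any two vertices of $K$ are joined by a path of open inner edges of price at most $D$. If $\Phi>m$, put $K=\emptyset$.

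Call a leg *good* if it uses only open edges, has price at most $D$, and ends in $K$. Two good legs pass both connection tests under $\mathcal S$. Let $Q$ be a random $j$-leg drawn independently of the whole execution. We claim that
$$\Pr[Q\text{ is not good}]\le1/4.\tag{4.5}$$

*Inner edges and the last vertex.* Condition on $\mathcal S$. On an inner edge we have $a_j(e)=0$, so $\Pr[e\in Q]\le b_j(e)/2^j\le2\tau/2^j$. There are three events to bound.

- The leg contains a closed inner edge with probability at most $(2\tau/2^j)(\phi\Phi/192)=2\Phi/(2^jL)$.
- Its expected price is at most $2^{-j}\sum_{e\text{ inner}}b_j(e)y_e\le6h/\phi+2\tau\Phi/2^j$. Since $D\ge192h/\phi$, the price exceeds $D$ with probability at most $1/32+2\Phi/(2^jL)$.
- It ends outside $K$ with probability at most $1/32+\Phi/m\le1/32+\Phi/(2^jL)$. This bound also holds when $\Phi>m$.

Now average over $\mathcal S$. By (4.4) and (4.1), the three events have total probability at most
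$$\frac1{16}+\frac{15\lambda D\theta}{L}=\frac1{16}+O(\varepsilon).\tag{4.6}$$

*Outer edges.* Put $a=\sum_{r\le j}a_r$ and $b=\sum_{r\le j}b_r$. Lemma 4.1 and (4.2) give
$$a(e)\le u_e,\qquad b(e)\le2\tau h,\qquad \sum_ea(e)/u_e\le2^{j+1}L.$$
Because the group masses grow geometrically, we also have
$$\sum_eb(e)^2\le2\sum_{r'\le r\le j}\sum_eb_r(e)b_{r'}(e)\le4\tau\sum_{r'\le r\le j}2^{r'}\,\frac{6h}{\phi}\le\frac{96\cdot2^j\tau h}{\phi}.$$
Consequently $\sum_eb(e)^{B+1}\le48\cdot2^j(2\tau h)^B/\phi$.

Joining paths use no outer edge. So the load of an outer edge $e$ is at most
$$Y_e=\sum_{i\in I_1\cup\dots\cup I_j}d_i\,\mathbf 1[\,i\text{ is selected and }e\in Q_i\cup Q_i'\,].$$
This is a sum of independent $[0,1]$-valued variables, with mean at most $\theta(a(e)+b(e))$. By (4.1), that quantity is at most $385\varepsilon u_e$, so Lemma 2.2 applies for small $\varepsilon$. The leg $Q$ is independent of $Y_e$. The probability that it contains a closed outer edge is therefore at most
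$$\begin{aligned}
2^{-j}(2\mathrm e\theta)^B\sum_e\left(\frac{a(e)+b(e)}{u_e}\right)^{B+1}
&\le2^{-j}(4\mathrm e\theta)^B\sum_e\left(\frac{a(e)}{u_e}+b(e)^{B+1}\right)\\
&\le2L(4\mathrm e\theta)^B+\frac{48}{\phi}(8\mathrm e\theta\tau h)^B\\
&=2(4\mathrm e\varepsilon)^B+48(1536\,\mathrm e\varepsilon)^B.
\end{aligned}$$
The last step uses (4.1). For small $\varepsilon$ this is $O(\varepsilon)$, uniformly in $B$. Together with (4.6), it proves (4.5).

*Returning to the execution.* For a load vector $\mathcal T$ and $i\in I_j$, let $\eta_i(\mathcal T)$ be the probability that two fresh legs for $i$ fail the connection tests under $\mathcal T$. This function is nondecreasing in $\mathcal T$. Let $\mathcal S_i\le\mathcal S$ be the load vector just before $i$ is processed. The random choices for $i$ are independent of $\mathcal S_i$, so
$$\Pr[i\text{ is accepted}]=\theta x_i\bigl(1-\mathbb E\,\eta_i(\mathcal S_i)\bigr)\ge\theta x_i\bigl(1-\mathbb E\,\eta_i(\mathcal S)\bigr).$$
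For each fixed $\mathcal S$, a union bound over the two legs and the definition of $\sigma_j$ give
$$\sum_{i\in I_j}d_ix_i\,\eta_i(\mathcal S)\le2^j\Pr[Q\text{ is not good}\mid\mathcal S].$$
By (4.5), the expected accepted demand is at least $\theta(2^{j-1}-2^j/4)=\theta2^{j-2}$. ∎

## 5 Lower Bounds for Bounded-Degree Expanders

In this section all demands and profits are 1, and all capacities equal a fixed integer $B$. Hidden constants may depend on the fixed parameters. We write $\mathrm{OPT}$ for the integral optimum, and $\alpha_0>0$ denotes an absolute constant.

**Theorem 5.1.** *For infinitely many $n$, there is an EDP instance with $n$ vertices, maximum degree 4 and expansion at least $\alpha_0$ whose integrality gap is $\Omega(\sqrt{\log n})$.*

**Theorem 5.2.** *Fix $B\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates UFP within $(\log n)^{1/(B+1)-\epsilon}$. This holds even with unit demands and profits, all capacities $B$, maximum degree $B+3$, and expansion at least $\alpha_0$.*

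Both proofs use the following lemma.

**Lemma 5.3.** *Fix $\Delta\ge4$. Consider an instance on a possibly disconnected graph $G_0$ with $n_0$ vertices, maximum degree at most $\Delta-1$, and at most $n_0$ requests. In randomized polynomial time we can extend $G_0$ to a graph $G$ with $\Theta(n_0)$ vertices, maximum degree at most $\Delta$, and expansion at least $\alpha_0$. With probability $1-o(1)$,*
$$\mathrm{OPT}(G)\le\mathrm{OPT}(G_0)+O(n_0/\log n_0).$$

**Proof:** We may assume that $n_0$ is large and even. Construct a cubic graph $H$ on $n_0$ new vertices with expansion at least $2\alpha_0$, where $\alpha_0\le1/2$ is an absolute constant [2]. Join $G_0$ to $H$ by a uniformly random perfect matching.

In any cut of $G$, some side $U$ contains at most half of $H$. Suppose it contains $k$ vertices of $H$ and $k'$ vertices of $G_0$. Then
$$|\partial U|\ge2\alpha_0k+\max\{0,k'-k\}\ge\alpha_0|U|.$$
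This proves the expansion bound.

Let $g=\lfloor\frac14\log_\Delta n_0\rfloor$. Call a request $(s,t)$ *exceptional* if some simple $s$–$t$ path with at most $g$ edges uses a matching edge. Before choosing the matching, number the edges at each vertex, reserving one number for the matching edge. The part of such a path up to its last matching edge is described by one of at most $\Delta^{g+1}$ sequences of numbers.

Fix a sequence and follow it from $s$, revealing matching edges as they are used. Its last step must be a new matching edge from $H$ to $G_0$. The far end of that edge is uniform among at least $n_0-g$ vertices. It must lie within distance $g$ of $t$ in $G_0$, and at most $\Delta^{g+1}$ vertices do so. The request is thus exceptional with probability at most $\Delta^{2g+2}/(n_0-g)=O(n_0^{-1/2})$.

By Markov's inequality, with probability $1-o(1)$ at most $n_0^{2/3}$ requests are exceptional. Every other routed request stays in $G_0$ or uses more than $g$ edges. The total capacity is $O(n_0)$, so only $O(n_0/g)$ requests can do the latter. ∎

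### 5.1 Integrality Gap

**Proof of Theorem 5.1:** We start from the planar example of Garg, Vazirani and Yannakakis [14]. Draw $r$ pairwise crossing chords of a disk in general position, and make the two ends of each chord a request. Split each crossing into two adjacent vertices of degree 3, preserving planarity, so that both chords traverse the new edge. The graph has $r(r+1)$ vertices.

Sending half a unit along each chord gives fractional profit $r/2$. The terminals of any two requests alternate around the disk, so their paths must meet. They meet at a vertex of degree 3, and therefore share an edge. The integral optimum is 1.

Let $G_0$ consist of $2^{r^2}$ disjoint copies of this instance. Then $\log n_0=\Theta(r^2)$ and $n_0/\log n_0=O(2^{r^2})$. Lemma 5.3 gives an expander with integral optimum $O(2^{r^2})$ and fractional optimum at least $r2^{r^2}/2$. The gap is $\Omega(r)=\Omega(\sqrt{\log n})$. ∎

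### 5.2 Hardness of Approximation

We use the following consequence of the PCP theorem of Samorodnitsky and Trevisan [18]. For every fixed $\kappa\ge1$, NP has a nonadaptive verifier with logarithmic randomness and a constant number of bit queries, whose completeness is at least $1/2$ and soundness at most $2^{1-\kappa^2}$. Each random string has at most $4^\kappa$ accepting answer patterns.

Write each accepting pattern as a conjunction of literals. Pad with contradictory conjunctions to get exactly $4^\kappa$ per random string. The *value* of the resulting list is the largest fraction of it satisfied by one assignment. This value is at least $2^{-2\kappa-1}$ on yes-instances and at most $2^{-\kappa^2}$ on no-instances.

Taking $\kappa$ large gives the form we need. For every $\epsilon\in(0,1)$ there are constants $q_0$ and $\beta_0\in(0,1)$ such that, for conjunctions of at most $q_0$ literals, it is NP-hard to distinguish value at least $\beta_0^\epsilon$ from value at most $\beta_0$.

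**Proof of Theorem 5.2:** We may assume $\epsilon<1$. Take such a list, and let $N$ be its size, so that it has at most $N$ variables. Each random step below succeeds with probability $1-o(1)$.

*Step 1: amplification.* Choose $r=\Theta(\log\log N)$ so that
$$\beta:=\beta_0^r=\Theta\bigl((\log N)^{-1/(B+1)}\bigr),$$
and put $q=q_0r$. Sample $N^2$ conjunctions, each the AND of $r$ independent uniform members of the list. By Hoeffding's inequality and a union bound over at most $2^N$ assignments, the new value is at least $\beta^\epsilon/2$ in the yes case and at most $2\beta$ in the no case.

Discard contradictory conjunctions, and make $N$ copies of each remaining one. Call the copies *items*, and put $M=N^3$. A set of items is *consistent* if no variable occurs in it with both signs. The largest consistent set has size at least $\beta^\epsilon M/2$ in the yes case and at most $2\beta M$ in the no case.

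*Step 2: sparse conflicts.* For each variable $x$ that occurs, let $O_x$ be the set of items mentioning it, and let $n_x=|O_x|$. Then $n_x\ge N$ and $\sum_xn_x\le qM$. Put
$$A=\lceil5\beta^{-B}\ln(\mathrm e/\beta)\rceil.$$
For each $x$, draw $An_x$ independent uniform tuples from $O_x^{B+1}$, and keep those in which $x$ occurs with both signs. A set of items is *independent* if it contains no kept tuple in full. Every consistent set is independent.

Fix sets $S^+,S^-\subseteq O_x$ of size $\lceil\beta n_x\rceil$, whose items contain $x$ and $\neg x$ respectively. The probability that no tuple drawn for $x$ lies in $S^+\times(S^-)^B$ is at most
$$\exp(-\beta^{B+1}An_x)\le(\mathrm e/\beta)^{-5\beta n_x}.$$
There are at most $(\mathrm e/\beta)^{4\beta n_x}$ choices of the two sets. By a union bound, we may assume that this event occurs for no choice of $x,S^+,S^-$.

An independent set then has, for each $x$, fewer than $\beta n_x$ items of one of the two signs. Deleting those items leaves a consistent set. So in the no case every independent set has size at most $(q+2)\beta M$.

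*Step 3: removing short cycles.* For $j\ge1$, a *$j$-cycle* consists of distinct items $v_1,\dots,v_j$ and distinct draws $T_1,\dots,T_j$ such that $v_i$ and $v_{i+1}$ occupy different positions of $T_i$, with indices taken cyclically. In particular, a repeated item within a tuple is a 1-cycle.

The expected number of ways to find $v,w$ in different positions of one draw is at most
$$p(v,w)=\sum_{x:\ v,w\in O_x}\frac{(B+1)^2A}{n_x}.$$
With $\Lambda=(B+1)^2Aq$, we have $\sum_wp(v,w)\le\Lambda$ and $p(v,w)\le\Lambda/N$. Distinct draws are independent, so the expected number of $j$-cycles is at most $M\Lambda^j/N$. Set
$$g=\left\lfloor\frac{\log N}{2\log\Lambda}\right\rfloor=\Theta\!\left(\frac{\log N}{\log\log N}\right).$$
The expected number of cycles with $j\le g$ is at most $2M/\sqrt N$. By Markov's inequality, we may assume there are at most $M/N^{1/4}$.

While the kept tuples contain such a cycle, delete one of its items and all tuples containing that item. This is done in polynomial time by searching the item–tuple incidence graph. An independent set of surviving items was also independent before the deletions, so the bound for the no case persists. In the yes case, an independent set of size at least $\beta^\epsilon M/4$ remains.

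*Step 4: the routing instance.* For each remaining tuple, create an edge on two new vertices, called its *gate*. For each remaining item $v$, create a request with new terminals $s_v,t_v$. Join them by a *canonical path* that traverses the gates of the tuples containing $v$, in any order. The other edges of this path are new *connectors*, owned by $v$.

The resulting graph $G_0$ has maximum degree at most $B+2$. It is simple, since there are no 1-cycles or 2-cycles. It has $O(qAM)$ vertices and edges, and we add isolated vertices if necessary so that $n_0\ge M$. Each gate lies on exactly $B+1$ canonical paths. Hence a set of canonical paths is feasible exactly when its items are independent.

We claim that every simple $s_v$–$t_v$ path with at most $g$ edges is canonical. Let $S$ be the set of owners of its connectors, so that $v\in S$ and $|S|\le g$. The path lies in the union of the canonical paths of $S$, and it suffices to show that this union is a forest.

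If it is not, contracting the gates leaves a cycle of connectors. Each canonical path remains simple after contraction, so the cycle has at least two owners. The points where ownership changes are distinct gates. They give a closed sequence of items of $S$ in which consecutive items differ and are linked by distinct tuples. Such a sequence contains a $j$-cycle with $j\le|S|\le g$, contrary to Step 3. This proves the claim.

A feasible routing in $G_0$ therefore has only $O(qAM/g)$ noncanonical paths. Apply Lemma 5.3 with $\Delta=B+3$. In the yes case $\mathrm{OPT}(G)\ge\beta^\epsilon M/4$. In the no case, since $\beta^{-B}/\log N=\Theta(\beta)$,
$$\mathrm{OPT}(G)\le(q+2)\beta M+O(qAM/g)=O\bigl(\beta M(\log\log N)^3\bigr).$$
The reduction takes polynomial time and $\log n=\Theta(\log N)$. The ratio between the two cases is
$$\Omega\bigl((\log n)^{(1-\epsilon)/(B+1)}/(\log\log n)^3\bigr),$$
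which grows faster than $(\log n)^{1/(B+1)-\epsilon}$. An algorithm with the latter ratio, repeated polynomially many times, would distinguish the cases with high probability. ∎

## 6 Concluding Remarks

Theorems 3.1 and 5.2 determine the power of $\log n$ in the approximability of no-bottleneck UFP on bounded-degree expanders, for each fixed $B$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The hard instances have uniform capacities, demands and profits, so allowing these to vary does not change the exponent.

Our lower bounds concern constant conductance. We have not shown that $\phi^{-1}\sqrt{\log n}$ is the correct joint dependence when $\phi$ tends to zero. Our algorithm is also offline and randomized, and we make no claim about the online and deterministic variants discussed in [9].

## References

[1] A. Abboud and N. Wallheimer. Worst-case to expander-case reductions. arXiv:2211.12833, 2022.

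[2] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

[3] N. Alon and M. Capalbo. Finding disjoint paths in expanders deterministically and online. In *Proc. FOCS*, 518–524, 2007.

[4] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5):485–520, 2010.

[5] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive online routing. In *Proc. FOCS*, 32–40, 1993.

[6] Y. Azar and O. Regev. Combinatorial algorithms for the unsplittable flow problem. *Algorithmica*, 44(1):49–66, 2006.

[7] A. Broder, A. Frieze, and E. Upfal. Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.*, 23(5):976–989, 1994.

[8] M. Bucić, Z. He, S.-E. Huang, and T. Saranurak. Disjoint paths in expanders in deterministic almost-linear time via hypergraph perfect matching. arXiv:2511.02214, 2025.

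[9] A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47(1):53–78, 2007. Numbering follows the manuscript of September 2005.

[10] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2:137–146, 2006.

[11] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. New hardness results for routing on disjoint paths. arXiv:1611.05429, 2016.

[12] N. Draganić and R. Nenadov. Edge-disjoint paths in expanders: online with removals. arXiv:2310.13082, 2023.

[13] A. Frieze. Edge-disjoint paths in expander graphs. *SIAM J. Comput.*, 30(6):1790–1801, 2001.

[14] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[15] J. Kleinberg and R. Rubinfeld. Short paths in expander graphs. In *Proc. FOCS*, 86–95, 1996.

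[16] P. Kolman and C. Scheideler. Improved bounds for the unsplittable flow problem. *J. Algorithms*, 61(1):20–44, 2006.

[17] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6):787–832, 1999.

[18] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. In *Proc. STOC*, 2000.

[19] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *Proc. SODA*, 2019.

[20] A. Srinivasan. New approaches to covering and packing problems. In *Proc. SODA*, 567–576, 2001.

[21] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.

[22] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.
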